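# Dynamic mean-field theory of random neural networks with strong chain motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic mean-field theory (DMFT) of rate networks with second-order synaptic motifs was derived by Yang and Choi for chain, convergent, and divergent correlations that are all $O(1/N)$. Here, we prove this theory and extend it to motifs as strong as order one. We assume Gaussian couplings, an odd sigmoidal activation function, independent Gaussian initial currents, and a finite time interval. It suffices that the single combination $\tau^{\rm con}+\tau^{\rm div}+2\tau^{\rm chn}$ be $O(1/N)$. The DMFT is then accurate to order $N^{-1/2}$ after a small random time change, and to order $N^{-1/2}+\sqrt{\tau^{\rm con}}$ without it. For a nonzero initial mean, no deterministic theory improves on the second term. For a zero initial mean, the DMFT is accurate to order $N^{-1/2}$ at all fixed motif strengths with $\tau^{\rm chn}<0$. Strong positive chain correlations, comparable to the convergent and divergent ones, instead freeze the firing rates in an explicit pattern. From a zero initial mean, the DMFT then holds for $N\tau^{\rm chn}\ll\log^2N$ and fails for $N\tau^{\rm chn}\gg\log^2N$.

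## I. Introduction

Synapses that share a neuron are not statistically independent [1]. Their pairwise dependence is described by four second-order motifs: reciprocal, convergent, divergent, and chain connections [2]. DMFT is the standard tool for relating such statistics to activity. It was developed for rate networks with independent couplings [3] and later applied to reciprocal correlations [4].

Yang and Choi [5] recently obtained a DMFT containing all four motifs. Their path-integral calculation requires each three-neuron correlation to be $O(1/N)$, so that the motifs act as a bounded low-rank perturbation, as in Ref. [6]. Several of their findings, however, concern negative chain correlations of order one. They note that the zero-mean equation still makes formal sense there, but caution against reading it as a network limit, because outlier eigenvalues diverge with $N$.

Part of the strong-motif regime has since been explored. Sherf et al. [7] derived a non-rigorous DMFT for order-one convergent or divergent correlations, in which population statistics remain random as $N\to\infty$. They keep only one of these two families at a time, which forces the chain correlation to vanish. Strong low-rank components have been studied in related models [8,9]. Rigorous limits are known for noisy dynamics with independent couplings [10–12], with an $N^{-1/2}$ rate for linear interactions [13]. They are also known for short-range correlated couplings [14] and for discrete iterations with reciprocal correlations [15]. These theorems do not cover chain motifs whose collective feedback diverges with $N$.

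We prove the DMFT of Ref. [5] after replacing its three scaling assumptions by a single weaker one, and we find its sharp error (Theorem 1). The weaker assumption admits negative chain correlations of order one, whose only leading effect missed by the DMFT is a random phase. For a zero initial mean, we show that the formal equation of Ref. [5] is a true finite-time limit for all fixed motif strengths with negative chain correlation (Theorem 2). Finally, we identify the limit for strong positive chain correlations and the scale at which the zero-mean DMFT breaks down (Theorem 3). All results use the Gaussian model and odd activation specified in Sec. II. The proofs are in the appendices.

## II. Network model

### A. Dynamics and connectivity

The currents $x\in\mathbb R^N$ obey

$$\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j),\qquad J_{ij}=\frac{J_0}{N}+\frac{g}{\sqrt N}(a_i+b_j)+W_{ij}.\tag{1}$$

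This is the construction used in Ref. [5]. The pairs $(a_i,b_i)$ are i.i.d. centered Gaussians with variances $\tau^{\rm con},\tau^{\rm div}$ and covariance $\tau^{\rm chn}$. The bulk $W$ is an independent centered Gaussian matrix with

$$\mathbb E\,W_{ij}W_{kl}=\frac{g^2}{N}\big(A\,\delta_{ik}\delta_{jl}+B\,\delta_{il}\delta_{jk}\big),\qquad A=1-\tau^{\rm con}-\tau^{\rm div},\quad B=\tau^{\rm rec}-2\tau^{\rm chn}.$$

We fix $g>0$ and $J_0$. The four correlations may depend on $N$, subject to $(\tau^{\rm chn})^2\le\tau^{\rm con}\tau^{\rm div}$ and $|B|\le A$.

Throughout, $\phi$ is smooth and odd, $\phi'>0$, $\phi(\pm\infty)=\pm1$, and $(1+|x|)\phi^{(k)}(x)$ is bounded for $k=1,2,3$. An example is $\tanh$. The initial currents are i.i.d. $\mathcal N(\mu_0,\sigma_0^2)$, with fixed $\mu_0$ and $\sigma_0>0$, and are independent of $J$.

We write $\langle f\rangle=N^{-1}\sum_if_i$ and $\|f\|=\langle f^2\rangle^{1/2}$. Products of vectors are componentwise, and scalars are identified with constant vectors. A quantity is $O_{\mathbb P}(\delta_N)$ if its ratio to $\delta_N$ is bounded in probability. Constants $c,C>0$ do not depend on $N$.

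### B. Collective coordinates

Define

$$\omega=g\sqrt{N\tau^{\rm con}},\qquad \tau^{\rm sym}=\tau^{\rm con}+\tau^{\rm div}+2\tau^{\rm chn}=\operatorname{Var}(a_i+b_i).$$

There are independent standard Gaussian vectors $u,u^\perp$ such that

$$g\sqrt N\,a=\omega u,\qquad v:=J_0+g\sqrt N(a+b)=J_0+\beta u+\beta'u^\perp,\qquad \beta^2+\beta'^2=g^2N\tau^{\rm sym}.$$

Equation (1) becomes

$$\dot x=F(x)+\omega\big(u\langle\phi(x)\rangle-\langle u\phi(x)\rangle\big),\qquad F(x)=-x+W\phi(x)+\langle v\phi(x)\rangle.\tag{2}$$

Let $w=(u,1)$ and $z=(p,q)\in\mathbb R^2$. Then $x=y+z\cdot w$, where $y(0)=x(0)$, $z(0)=0$, and

$$\dot y=-y+W\phi(x),\qquad \dot z=\omega\,\mathbb JM+\Upsilon.\tag{3}$$

Here $M=(\langle u\phi(x)\rangle,\langle\phi(x)\rangle)$ collects the two order parameters, $\mathbb J(M_1,M_2)=(M_2,-M_1)$, and $\Upsilon=-z+(0,\langle v\phi(x)\rangle)$.

Let $\Phi'=\phi$ and $\Phi(0)=0$. The energy $H(y,z)=\langle\Phi(y+z\cdot w)\rangle$ is convex in $z$ and satisfies

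$$\nabla_zH=M,\qquad \frac{d}{dt}H=\Pi(x):=\langle\phi(x)F(x)\rangle.\tag{4}$$

The term proportional to $\omega$ is therefore Hamiltonian. It rotates $z$ along convex level curves and drops out of the energy balance.

## III. Dynamic mean-field theory

Started at time zero, the single-site equation of Yang and Choi reads

$$\dot X=-X+J_0m(t)+g^2B\!\int_0^t\!\chi(t,s)\phi(X_s)\,ds+g^2N\tau^{\rm chn}\!\int_0^t\!\chi(t,s)m(s)\,ds+\eta(t).\tag{5}$$

Here $m(t)=\mathbb E\phi(X_t)$ and $\eta=\eta_0+\omega mU$. The variables $X_0\sim\mathcal N(\mu_0,\sigma_0^2)$ and $U\sim\mathcal N(0,1)$ and the process $\eta_0$ are independent. The process $\eta_0$ is centered Gaussian with covariance $g^2A\,\mathbb E\phi(X_t)\phi(X_s)$. The response is $\chi(t,s)=\mathbb E[\phi'(X_t)R(t,s)]$, where

$$\partial_tR(t,s)=-R(t,s)+g^2B\int_s^t\chi(t,r)\phi'(X_r)R(r,s)\,dr,\qquad R(s,s)=1.\tag{6}$$

These equations have a solution with continuous kernels, unique in law (Appendices A and C.1). It depends on $N$ through its coefficients.

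Fix $T$ and times $t_1,\dots,t_k\in[0,T]$. Let $\psi(x_1,\dots,x_k,u)$ be a $C^2$ function whose first and second derivatives are bounded by $C(1+|u|)$. We measure the error of the DMFT by

$$\mathcal D_N=\big\langle\psi(x_{t_1},\dots,x_{t_k},u)\big\rangle-\mathbb E\,\psi(X_{t_1},\dots,X_{t_k},U).$$

These observables include the rate autocorrelation and both components of $M$. For a time change $\sigma$, we define $\mathcal D_N^\sigma$ by replacing each $x_{t_j}$ with $x_{\sigma(t_j)}$.

### A. Range of validity

**Theorem 1.** *Suppose that $N\tau^{\rm sym}$ is bounded.*

*(a) There are random increasing maps $\sigma_N$, not depending on $\psi$ or the $t_j$, such that*

$$\sup_{t\le T}|\sigma_N(t)-t|=O_{\mathbb P}(N^{-1/2}),\qquad \mathcal D_N^{\sigma_N}=O_{\mathbb P}(N^{-1/2}).$$

*(b) Without a time change, $\mathcal D_N=O_{\mathbb P}\big(N^{-1/2}+\sqrt{\tau^{\rm con}}\big)$.*

*(c) Suppose also that $\mu_0\ne0$ and $N\tau^{\rm con}\to\infty$. There are $c,t_0>0$ such that, for each $t\in(0,t_0]$ and every deterministic sequence $M_N^0\in\mathbb R^2$,*

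$$\liminf_{N\to\infty}\ \mathbb P\big(|M(t)-M^0_N|\ge c\,t\sqrt{\tau^{\rm con}}\big)\ge\tfrac14 .$$

The hypothesis contains the whole scaling regime of Ref. [5]. It also contains that paper's choice for negative chain motifs, $\tau^{\rm con}=\tau^{\rm div}=-\tau^{\rm chn}=\tau$, at every admissible strength. For this choice and $\mu_0\neq0$, the DMFT is asymptotically exact if and only if $\tau\to0$. At fixed $\tau$ the network is not self-averaging, but one time change restores agreement for all observables.

A direct Grönwall estimate would amplify errors by $e^{C\omega}$. We avoid this loss by comparing the network and the DMFT at equal phase (Appendix C), a classical device of averaging theory [16]. This requires a mean-field error bound that is uniform over arbitrarily fast inputs (Appendix B).

### B. Negative chain correlation

For a zero initial mean, the assumption on $\tau^{\rm sym}$ can be dropped. Let $x^0$ be the bulk network, defined by $\dot x^0=-x^0+W\phi(x^0)$ and $x^0(0)=x(0)$.

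**Theorem 2.** *Suppose that $\mu_0=0$, $\tau^{\rm chn}<0$, and $\tau^{\rm con}+\tau^{\rm div}\le K|\tau^{\rm chn}|$ for a constant $K$. Then $m\equiv0$ in Eq. (5), and*

$$\sup_{t\le T}\|x_t-x^0_t\|=O_{\mathbb P}(N^{-1/2}),\qquad \mathcal D_N=O_{\mathbb P}(N^{-1/2}).$$

This covers every fixed admissible choice of the four correlations with $\tau^{\rm chn}<0$. The limit is

$$\dot X=-X+g^2B\int_0^t\chi(t,s)\phi(X_s)\,ds+\eta_0(t).$$

The equivalence between negative chain and positive reciprocal correlations proposed in Ref. [5] thus holds on finite time intervals, despite the diverging outliers. The random collective fields found in Ref. [7] for isolated convergent or divergent motifs are absent when any fixed negative chain correlation is present.

### C. Positive chain correlation

For $\kappa>0$, let $r_\kappa$ be the unique positive solution of

$$r\,\operatorname{erf}(r/\sqrt2)=\kappa\sqrt{2/\pi}\;e^{-r^2/2}.$$

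We say that the network *freezes with sign* $\varsigma$ if, for every $t_0>0$,

$$\sup_{t\ge t_0}\big\|\phi(x_t)-\varsigma\operatorname{sgn}(u+r_\kappa)\big\|\to0\quad\text{in probability.}$$

**Theorem 3.** *Suppose that $\tau^{\rm chn}=\kappa\tau^{\rm con}>0$ and $\tau^{\rm div}\le K\tau^{\rm con}$ for constants $\kappa,K$.*

*(a) If $\mu_0\ne0$ and $N\tau^{\rm chn}\to\infty$, the network freezes with sign $\operatorname{sgn}\mu_0$. The DMFT has the same limit in mean square, with $U$ in place of $u$.*

*(b) If $\mu_0=0$, the DMFT has $m\equiv0$. If $N\tau^{\rm chn}/\log^2N\to0$, then $\mathcal D_N=O_{\mathbb P}(N^{-1/2+\delta})$ for every $\delta>0$. If $N\tau^{\rm chn}/\log^2N\to\infty$, the network freezes with a random, asymptotically unbiased sign, and the DMFT fails.*

The frozen pattern does not depend on $g$, $J_0$, $\tau^{\rm rec}$, or $\phi$. For $\kappa=1$ its mean rate is $\pm\operatorname{erf}(r_1/\sqrt2)\approx\pm0.62$.

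## IV. Discussion

The validity of the motif DMFT depends on the sign of the chain correlation and on the initial mean. For the convention $\tau^{\rm con}=\tau^{\rm div}=|\tau^{\rm chn}|=\tau$ of Ref. [5], the three theorems give the following picture.

| | $\mu_0\neq0$ | $\mu_0=0$ |
|---|---|---|
| $\tau^{\rm chn}<0$ | Exact if and only if $\tau\to0$; exact for every $\tau$ after a time change | Exact for every $\tau$ |
| $\tau^{\rm chn}>0$ | Exact for the firing rates at every $\tau$ | Exact if $N\tau\ll\log^2N$; fails if $N\tau\gg\log^2N$ |

Several questions remain open. We have not treated negative chain correlations with both $\mu_0\ne0$ and unbounded $N\tau^{\rm sym}$, where the energy need not vary slowly. We have also not resolved the window $N\tau\asymp\log^2N$ in the last entry of the table. Apart from freezing, our results take $N\to\infty$ at fixed time, so they do not establish stationarity, Lyapunov exponents, or the glassy behavior observed in Ref. [5].

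## Appendix A: Operator form of the DMFT equation

Put $\gamma=g\sqrt A$ and $\rho=B/A$, with $\rho=0$ if $A=0$. Consider a separable $L^2$ space containing independent variables $X_0,U,U^\perp$, the last two standard Gaussian. Call a linear isometry $S$ of this space into itself *admissible* if its range is a centered Gaussian family independent of $(X_0,U,U^\perp)$. To obtain one, take the space generated by these variables and an independent standard Gaussian sequence, and map an orthonormal basis onto that sequence. Set

$$\mathcal W=\gamma(S+\rho S^*).$$

Writing a Gaussian matrix as a Gaussian operator plus an adjoint term is an idea from tensor programs [17].

In the *operator setting*, we read Eqs. (2)–(4) in $L^2$. We replace $(W,x(0),u,u^\perp)$ by $(\mathcal W,X_0,U,U^\perp)$ and $\langle\cdot\rangle$ by expectation. The vector field is globally Lipschitz, so there is a unique solution $X=Y+Z\cdot w$.

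**Lemma 1.** *The operator solution solves Eqs. (5) and (6). Conversely, every DMFT solution with continuous kernels is an operator solution for some admissible $S$ on an enlarged space.*

*Proof.* The coefficients are fixed in this proof, and constants may depend on them. Take continuous $m,\chi$ and an $L^2$-continuous path $f_t$. Let $\hat X$ solve the scalar equation (5) with these kernels and $\eta=\gamma Sf_t+\omega mU$.

Then $\hat X_t$ is a Lipschitz, differentiable functional of $\eta\in L^2[0,T]$. Its derivative $\hat R(t,\cdot)$ solves Eq. (6) along $\hat X$. With $\hat\chi=\mathbb E[\phi'(\hat X_t)\hat R]$ and $V=J_0+\beta U+\beta'U^\perp$, Gaussian integration by parts gives

$$S^*\phi(\hat X_t)=\gamma\!\int_0^t\!\hat\chi(t,s)f_s\,ds,\qquad \mathbb E\big[(V-J_0-\omega U)\phi(\hat X_t)\big]=g^2N\tau^{\rm chn}\!\int_0^t\!\hat\chi(t,s)m(s)\,ds.\tag{A1}$$

Given the operator solution $X$, take $f=\phi(X)$ and $m=\mathbb Ef$. Let $(\chi,R)$ solve the response equations along $X$. Such a pair exists because, for large $\lambda$, their integral form preserves the set $|R(t,s)|\le2e^{\lambda(t-s)}$ and contracts in the corresponding weighted supremum norm.

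Grönwall's inequality gives $|\hat\chi-\chi|(t,s)\le C\sup_{r\le t}\|\hat X_r-X_r\|$. Subtracting Eq. (5) from Eq. (2) and using Eq. (A1), we obtain

$$\big\|\partial_t(X_t-\hat X_t)\big\|\le C\sup_{r\le t}\|X_r-\hat X_r\|.$$

Hence $X=\hat X$.

Conversely, take a DMFT solution and adjoin $U^\perp$ and an independent Gaussian sequence. If $\gamma>0$, the map $\phi(X_t)\mapsto\eta_0(t)/\gamma$ is isometric. Extend it by sending an orthonormal basis of the orthogonal complement into the new sequence. If $\gamma=0$, take any admissible $S$. Equation (A1) then turns Eq. (5) into Eq. (2). ∎

## Appendix B: Mean-field error of the driven network

For a deterministic continuous path $Z_t\in\mathbb R^2$, define the *driven network* by

$$\partial_t\tilde y=-\tilde y+Wf_t,\qquad f_t=\phi(\tilde x_t),\qquad \tilde x_t=\tilde y_t+Z_t\cdot w,\qquad \tilde y_0=x(0).$$

**Lemma 2.** *Let $|Z|\le K$ on $[0,T]$. Let $\mathcal O_N$ be either $\langle f_tWf_t\rangle$ or $\langle\psi(\tilde y_{t_1},\dots,\tilde y_{t_k},u,u^\perp)\rangle$, where $\psi$ is $C^2$ with first and second derivatives bounded by $K(1+|u|+|u^\perp|)$. Let $\mathcal O_\infty$ be its value in the operator setting. Then*

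$$\mathbb E|\mathcal O_N-\mathcal O_\infty|\le CN^{-1/2},$$

*uniformly over such $Z$ and $\psi$, over the times, and over $\gamma\le g$ and $|\rho|\le1$.*

In the proof, we hold $Z,\psi,\gamma,\rho$ fixed and vary the size. We compare sizes $N$ and $n=2N$ by an interpolation of Guerra–Toninelli type [18]. Label the two halves of the larger network by $\epsilon_i=\pm1$. For $s\in[0,1]$, let

$$\mathbb E\,W_{ij}W_{kl}=\frac{\gamma^2}{n}(1+s\epsilon_i\epsilon_j)(\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}).$$

At $s=0$ this is the network of size $2N$. At $s=1$ it is two independent networks of size $N$.

Let $\Lambda$ denote any variable of the form $Ce^{C\|W\|_{\rm op}}(1+\|u\|+\|u^\perp\|)$. Its moments are uniformly bounded, since $\|W\|_{\rm op}$ has uniformly sub-Gaussian tails. Let $D_t=\operatorname{diag}\phi'(\tilde x_t)$, and let $\mathcal R(t,r)$ be the propagator of $-I+WD_t$. Then $\|\mathcal R\|_{\rm op}\le\Lambda$.

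### 1. Concentration

The data $(W,x(0),u,u^\perp)$ are an affine image of a standard Gaussian vector. Differentiate along a unit direction of that vector. The derivatives of $W$ in operator norm, and of $x(0),u,u^\perp$ in $\|\cdot\|$, are at most $Cn^{-1/2}$.

Grönwall's inequality gives $\|\delta\tilde y\|+\|\delta\tilde x\|\le\Lambda n^{-1/2}$. In Frobenius norm, therefore, $\|\delta D\|_F\le\Lambda$, and Duhamel's formula gives $\|\delta\mathcal R\|_F\le\Lambda$. By the Gaussian Poincaré inequality, each of

$$\mathcal O,\qquad I_1=\langle\epsilon f_rf_{r'}\rangle,\qquad I_2=n^{-1}\operatorname{tr}\big(\operatorname{diag}(\epsilon)D_r\mathcal R(r,r')\big)$$

has variance at most $C/n$. Exchanging the two halves shows that $I_1$ and $I_2$ have mean zero.

### 2. Comparison of sizes

Gaussian interpolation gives

$$\frac{d}{ds}\mathbb E\mathcal O=\frac{\gamma^2}{2n}\sum_{ij}\epsilon_i\epsilon_j\,\mathbb E\big[\partial_{ij}^2\mathcal O+\rho\,\partial_{ij}\partial_{ji}\mathcal O\big],\qquad \partial_{ij}=\partial/\partial W_{ij}.\tag{B1}$$

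The variations of $\tilde y$ in matrix directions $P,Q$ are

$$y^P_t=\int_0^t\mathcal R(t,r)Pf_r\,dr,\qquad y_t^{PQ}=\int_0^t\mathcal R(t,r)\big[PD_ry^Q_r+QD_ry^P_r+W\big(\phi''(\tilde x_r)y_r^Py_r^Q\big)\big]dr.$$

Apply the chain rule to either observable. Its second variation is a finite sum of terms, possibly integrated over times in $[0,T]$ and with $P,Q$ exchanged, of two forms:

$$\text{(I)}\quad n^{-1}(Pf_r)^{\mathsf T}L\,Qf_{r'},\qquad\qquad \text{(II)}\quad n^{-1}h^{\mathsf T}P\,D_r\mathcal R(r,r')\,Qf_{r'}.$$

Here $\|h\|\le\Lambda$. Each $L$ is a product of matrices of operator norm at most $\Lambda$ and at most one matrix $\operatorname{diag}(h')$ with $\|h'\|\le\Lambda$. Thus $\|L\|_F\le\Lambda\sqrt n$.

Insert the matrix units $P=E_{ij}$ and $Q\in\{E_{ij},E_{ji}\}$, and apply $n^{-1}\sum_{ij}\epsilon_i\epsilon_j$. The four cases are:

| Term | Result | Bound |
|---|---|---|
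| (I), $Q=E_{ij}$ | $I_1\,n^{-1}\operatorname{tr}(\operatorname{diag}(\epsilon)L)$ | $\Lambda\lvert I_1\rvert$ |
| (I), $Q=E_{ji}$ | $n^{-2}(\epsilon f_{r'})^{\mathsf T}L(\epsilon f_r)$ | $\Lambda n^{-1/2}$ |
| (II), $Q=E_{ij}$ | $n^{-2}(\epsilon f_{r'})^{\mathsf T}D_r\mathcal R(r,r')(\epsilon h)$ | $\Lambda n^{-1}$ |
| (II), $Q=E_{ji}$ | $\langle\epsilon hf_{r'}\rangle I_2$ | $\Lambda\lvert I_2\rvert$ |

By Cauchy–Schwarz, Eq. (B1) is $O(n^{-1/2})$. Hence $|\mathbb E\mathcal O_{2N}-\mathbb E\mathcal O_N|\le CN^{-1/2}$, which can be summed over the sizes $2^jN$. In view of the variance bound, it remains to prove that $\mathcal O_N\to\mathcal O_\infty$ in probability.

### 3. Identification of the limit

This step uses time discretization as in Ref. [19] and Gaussian conditioning as in Refs. [15,20]. On the event $\|W\|_{\rm op}+\|x(0)\|+\|u\|\le C$, Euler schemes converge uniformly in $N$. They also converge in the operator setting. It therefore suffices to treat a fixed Euler scheme.

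In the operator setting, orthonormalize the successive values of $f$, skipping linearly dependent ones. Call the results $e_1,e_2,\dots$ and put $G_l=Se_l$. Inductively, $e_l$ is a function of $(X_0,U,G_1,\dots,G_{l-1})$. It is then independent of $Sh$ for $h\perp e_1,\dots,e_{l-1}$, so

$$\mathcal We_l=\gamma G_l+\gamma\rho\sum_{j<l}\langle e_lG_j\rangle e_j.\tag{B2}$$

This is a function of $(X_0,U,G_1,\dots,G_l)$, which closes the induction.

At finite $N$, we construct independent standard Gaussian vectors $\mathbf G_l$ successively. Define $\mathbf e_l$ by applying the function $e_l$ to each row of $(x(0),u,\mathbf G_1,\dots,\mathbf G_{l-1})$. Let $\hat e_l$ be their orthonormalization with respect to $\langle\cdot\rangle$. The law of large numbers gives $\|\hat e_l-\mathbf e_l\|\to0$.

Condition on the past, including $u^\perp$ and the vectors $W\hat e_j$ for $j<l$. Let $\pi_j$ be the projection onto $\hat e_j$. By orthogonal invariance, $W\hat e_l$ is conditionally Gaussian with mean and covariance

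$$\rho\sum_{j<l}\langle\hat e_lW\hat e_j\rangle\hat e_j,\qquad \Sigma_l=\gamma^2\Big(I+\rho\pi_l-\rho^2\sum_{j<l}\pi_j\Big).$$

Write its centered part as $\Sigma_l^{1/2}\mathbf G_l$, with $\mathbf G_l$ standard and independent of the past. On the kernel of $\Sigma_l$, use auxiliary randomness.

The matrix $\Sigma_l^{1/2}-\gamma I$ has bounded norm and rank at most $l$. By induction, $\langle\hat e_lW\hat e_j\rangle\to\gamma\langle e_lG_j\rangle$. Thus $W\mathbf e_l$ equals the row-wise sample of Eq. (B2) up to $o_{\mathbb P}(1)$ in $\|\cdot\|$.

Consequently, the finite Euler iterates are within $o_{\mathbb P}(1)$ of i.i.d. samples of the operator iterates. The same holds for $Wf$. The law of large numbers completes the proof of Lemma 2. ∎

## Appendix C: Proof of Theorem 1

From now on, pathwise estimates are made on the event that $\|W\|_{\rm op}$, $\|x(0)\|$, $\langle u^8\rangle$, and $\langle(u^\perp)^8\rangle$ are at most $C$, and $\langle ww^{\mathsf T}\rangle\ge I/2$. Its probability tends to one, and the same bounds hold in the operator setting. They imply $\|y\|+\|\dot y\|\le C$ at all times.

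Under the hypothesis of Theorem 1, $\|v\|\le C$. Hence $F$, $H$, and $M$ are Lipschitz, and $\Pi$ is Lipschitz on bounded sets. On bounded sets of $(y,z)$ we also have

$$cI\le\nabla^2_zH=\langle ww^{\mathsf T}\phi'(x)\rangle\le CI.\tag{C1}$$

Indeed, $\langle|w|^2\mathbf 1_{|x|>L}\rangle\le C\|x\|/L$, and $\phi'$ is bounded below on $[-L,L]$.

Let $(Y,Z)$ be the operator solution on $[0,T+1]$, and let $\tilde x$ be the network driven by $Z$. Since $x\phi(x)\ge0$, we have $\Pi\le C$. Since $\Phi(x)\ge|x|/2-C$, we have $H(Y_t,z)\ge c|z|-C$. Equation (4) therefore gives $|Z|\le C$, uniformly in $\omega$.

Let $e(t)$ be the sum of the absolute differences between the values of $H$, $M$, $\langle v\phi\rangle$, and $\Pi$ at $\tilde x_t$ and at $X_t$. Let $e_0\le e$ be the contribution of $H$ and $M$. Lemma 2 gives

$$\sup_t\mathbb E\,e(t)\le CN^{-1/2},\qquad \sup_te_0(t)=o_{\mathbb P}(1).\tag{C2}$$

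For the second claim, note that $H(\tilde y_t,z)-H(Y_t,z)$ and its gradient in $z$ are Lipschitz in $(t,z)$, uniformly in $\omega$. It suffices to apply the lemma on a finite net.

### 1. Bounded frequency and zero initial mean

The distance $d=\|y-\tilde y\|+|z-Z|$ satisfies $\dot d\le C(1+\omega)(d+e)$. For any fixed $\omega_0$, Grönwall's inequality and Lemma 2 prove (a) and (b) when $\omega\le\omega_0$, with $\sigma_N(t)=t$.

The same argument applies when the coefficients $\omega,\beta,\beta',\gamma,\rho$ are frozen and the size tends to infinity. The law of $(X,U)$ therefore does not depend on $S$. By Lemma 1, the DMFT solution is unique in law.

If $\omega\ge\omega_0$ with $\omega_0$ large, then $\tau^{\rm sym}/\tau^{\rm con}$ is small. It follows that $\tau^{\rm chn}<0$ and $\tau^{\rm con}+\tau^{\rm div}\le3|\tau^{\rm chn}|$. For $\mu_0=0$, (a) and (b) then follow from Theorem 2, which is proved independently in Appendix D. We may thus assume $\mu_0\ne0$ and $\omega\ge\omega_0$.

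### 2. Persistence of the oscillation

Let $Z^*_t$ minimize $H(Y_t,\cdot)$, and set $X^*=Y+Z^*\cdot w$. By coercivity and Eq. (C1), $Z^*$ is bounded and Lipschitz in time, and

$$\Delta(t):=H(Y_t,Z_t)-H(Y_t,Z_t^*)\asymp|Z_t-Z_t^*|^2.$$

Because $\mathbb E\phi(X_0)\ne0$, $\Delta(0)$ is a positive constant. We show that $\Delta$ stays bounded below.

We have $\langle w\phi(X^*)\rangle=0$, and $F(X)-\dot Y$ lies in the span of $U$ and $1$. Using Eq. (4) and expanding in $Z-Z^*$ gives

$$\dot\Delta=\big\langle(\phi(X)-\phi(X^*))F(X)\big\rangle=\ell(t)\cdot M+O(\Delta),\qquad \ell=\big(\nabla_z^2H(Y,Z^*)\big)^{-1}\big\langle w\phi'(X^*)F(X^*)\big\rangle.$$

The function $\ell$ is bounded and $\tfrac12$-Hölder, uniformly in $\omega$. This follows because $X^*$ is Lipschitz in $L^2$ and $\|\phi'(f)-\phi'(f')\|_{L^4}\le C\|f-f'\|^{1/2}$.

By Eq. (3), the integral of $M$ over any subinterval is $O(1/\omega)$. Freezing $\ell$ on intervals of length $\omega^{-2/3}$ gives $|\int_s^t\ell\cdot M|\le C\omega^{-1/3}$. For $s\le t$ we obtain

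$$\Delta(s)\le\Delta(t)+C\omega^{-1/3}+C\int_s^t\Delta.$$

The backward Grönwall inequality yields $\Delta(t)\ge\Delta(0)e^{-Ct}-C\omega^{-1/3}$. Thus $\Delta\ge\Delta_0>0$ on $[0,T+1]$ if $\omega_0$ is large.

### 3. Comparison at equal phase

Extend $Z^*$ by constants outside $[0,T+1]$ and mollify it at a small fixed scale. This gives a center $\zeta(t)$ with $|\dot\zeta|+|\ddot\zeta|\le C$ and $H(Y_t,\zeta(t))\le H(Y_t,Z^*_t)+\Delta_0/2$. Introduce polar coordinates

$$z=\zeta(t)+r\,\mathbf n,\qquad \mathbf n=(\sin\alpha,\cos\alpha).$$

Equation (3) gives

$$\dot\alpha=\omega\Omega,\qquad \Omega=\frac{\mathbf n\cdot M}{r}+\frac{\mathbb J\mathbf n\cdot(\Upsilon-\dot\zeta)}{\omega r}.\tag{C3}$$

Bars will denote quantities of the operator solution. By convexity,

$$\bar r\,\mathbf n\cdot\bar M\ge H(Y,Z)-H(Y,\zeta)\ge\Delta_0/2.$$

Both factors on the left are bounded above, so both are bounded below. For large $\omega_0$ we get $c\le\bar\Omega\le C$. We can therefore parametrize the operator solution by $\alpha$, over an interval of length at most $C\omega$.

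Define a *tube* of network states by

$$|t-\bar t(\alpha)|+\|y-\tilde y_{\bar t(\alpha)}\|+|r-\bar r(\alpha)|\le\delta,$$

where $\delta$ is a small constant. The network starts at its center. When $\sup e_0\le\delta$, every state in the tube has $r\ge c$, $\partial_rH=\mathbf n\cdot M\ge c$, and $c\le\Omega\le C$.

At fixed $\alpha$ the tube is convex. Two of its states with energies $E,E'$ therefore satisfy

$$|r-r'|\le C\big(|t-t'|+|E-E'|+\|y-y'\|\big).\tag{C4}$$

Until the network leaves the tube,

$$\partial_\alpha(t,E,y)=\frac{\big(1,\ \Pi(x),\ -y+W\phi(x)\big)}{\omega\Omega},\qquad \partial_\alpha(\bar t,\bar E,\tilde y)=\frac{\big(1,\ \Pi(X),\ -\tilde y+W\phi(\tilde x)\big)}{\omega\bar\Omega}.\tag{C5}$$

At equal $\alpha$, put $d=|t-\bar t|+|E-\bar E|+\|y-\tilde y\|$. The driven state has energy within $e_0$ of $\bar E$. Equations (C4) and (C3) then give

$$|r-\bar r|+\|x-\tilde x\|\le C(d+e_0),\qquad |\Omega-\bar\Omega|+|\Pi(x)-\Pi(X)|\le C(d+e).$$

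Hence $\partial_\alpha d\le C\omega^{-1}\big(d+e(\bar t)\big)$. The range of $\alpha$ is $O(\omega)$, and $d\alpha/\omega\asymp d\bar t$. Grönwall's inequality and Eq. (C2) yield

$$\sup d\le C\Big(e(0)+\int_0^{T+1}e(t)\,dt\Big)=O_{\mathbb P}(N^{-1/2}).$$

Since also $\sup e_0=o_{\mathbb P}(1)$, with probability tending to one the network remains within distance $\delta/2$ of the center of the tube.

On that event set $\sigma_N=t\circ\bar\alpha$, and otherwise let $\sigma_N$ be the identity. Then

$$|\sigma_N(s)-s|\le\sup d,\qquad \|x_{\sigma_N(s)}-\tilde x_s\|\le C\big(\sup d+e_0(s)\big).$$

Lemma 2 proves (a). In the tube, $\|\dot x\|\le C\omega$. Removing the time change thus costs $O_{\mathbb P}(\omega N^{-1/2})=O_{\mathbb P}(\sqrt{\tau^{\rm con}})$, which proves (b).

### 4. Lower bound on the fluctuations

We use Chatterjee's perturbation method [21]. Let $\varepsilon=1/(2\sqrt N)$. Replace $u$ by $(1+\varepsilon)u$, keeping $W$, $x(0)$, and $u^\perp$. The relative entropy of the new law is at most $N\varepsilon^2=1/4$. By Pinsker's inequality, the total variation distance between the two laws is less than $1/2$.

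The new network $x'$ solves Eq. (2) with the old $u$, with $\omega'=(1+\varepsilon)\omega$, and with $v'=v+\varepsilon\beta u$. We describe it in the old coordinates. At equal $\alpha$, let $d'=|t-t'|+|E-E'|+\|y-y'\|$, which vanishes initially. Equations (C3)–(C5) give

$$|\Omega-\Omega'|\le C(d'+\varepsilon/\omega),\qquad \partial_\alpha d'\le C\omega^{-1}(d'+\varepsilon).$$

Thus $d'\le C\varepsilon t$, and $x'$ stays in the tube. Moreover,

$$\partial_\alpha(t-t')=\frac1\omega\Big(\frac1\Omega-\frac1{(1+\varepsilon)\Omega'}\Big)\ge\frac\varepsilon\omega\Big(c-Ct-\frac C\omega\Big).$$

For small $t_0$ and large $\omega$, it follows that $t-t'\asymp\varepsilon t$ when $t\le t_0$.

At a common time $t\le t_0$, the two phases therefore differ by an amount comparable to $\varepsilon\omega t=gt\sqrt{\tau^{\rm con}}/2$. Decrease $t_0$ so that this difference is at most one. Both radii are bounded below, so $|z(t)-z'(t)|\ge c\varepsilon\omega t$. Also $\|y(t)-y'(t)\|\le C\varepsilon$. By Eq. (C1),

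$$|M(t)-M'(t)|\ge c\varepsilon\omega t-C\varepsilon.$$

Defining $M'$ with the new $u$ changes it by only $O(\varepsilon)$. Since $\omega\to\infty$, we conclude that $|M(t)-M'(t)|\ge2c't\sqrt{\tau^{\rm con}}$ with probability tending to one.

On this event, at least one of $M(t)$ and $M'(t)$ is at distance $c't\sqrt{\tau^{\rm con}}$ or more from $M_N^0$. The probabilities of these two alternatives differ by less than $1/2$. Each is therefore at least $1/4-o(1)$, which proves (c). ∎

## Appendix D: Proof of Theorem 2

Put $\hat u=b/\sqrt{\tau^{\rm con}}$ and $\kappa=\tau^{\rm chn}/\tau^{\rm con}=\mathbb E\,u_i\hat u_i$. Under the hypotheses of Theorem 2 or Theorem 3, $\mathbb E\hat u_i^2\le C$ and $c\le|\kappa|\le C$. Let $F_0(x)=-x+W\phi(x)$ and

$$\mathbf m=(m_1,m_2)=\big(\langle\phi(x)\rangle,\langle\hat u\phi(x)\rangle\big).$$

Then

$$\dot x=F_0(x)+J_0m_1+\omega(um_1+m_2),\qquad \dot z=-z+(0,J_0m_1)+\omega\,\mathbf m.\tag{D1}$$

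### 1. Sign symmetry of the bulk network

This subsection assumes $\mu_0=0$ and allows either sign of $\kappa$. Moments are taken on the event $\|W\|_{\rm op}+\|x(0)\|\le C$.

Let $\Sigma$ be a diagonal matrix of independent random signs. The map $(W,x(0))\mapsto(\Sigma W\Sigma,\Sigma x(0))$ preserves the law and this event. It multiplies $x^0$, $\phi(x^0)$, $\phi''(x^0)$, and $F_0(x^0)$ by $\Sigma$, and it leaves $\phi'(x^0)$ unchanged. Also, $x^0$ is independent of $(u,\hat u)$.

Let $\theta$ denote any of the centered vectors $u$, $\hat u$, and $u\hat u-\kappa$. Averaging over the signs or over $(u,\hat u)$ shows that, at $x^0_t$,

$$\langle\phi\rangle,\quad\langle\hat u\phi\rangle,\quad\langle\phi'F_0\rangle,\quad\langle\hat u\phi'F_0\rangle,\quad\langle\theta\phi'\rangle\quad\text{have mean square }O(1/N).\tag{D2}$$

Call the first pair $\mathbf m^0$. Its time derivative is the second pair. Hence, for any $t_N\to0$,

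$$\sup_{t\le T}|\mathbf m^0|=O_{\mathbb P}(N^{-1/2}),\qquad \sup_{t\le t_N}|\mathbf m^0(t)-\mathbf m^0(0)|=o_{\mathbb P}(N^{-1/2}).\tag{D3}$$

By Lemma 2 with $Z=0$, both components of $\mathbf m^0$ vanish in the operator setting. The operator solution therefore has $Z\equiv0$ and $m\equiv0$. Lemma 2 also shows that the observables of $x^0$ agree with the DMFT up to $O_{\mathbb P}(N^{-1/2})$.

Let $\varrho=\|y-x^0\|$. Subtracting the equations and expanding $\phi$ gives

$$\dot\varrho\le C(\varrho+|z|),\qquad \mathbf m=\mathbf m^0+\mathsf G_tz+O(\varrho+|z|^2),\qquad \mathsf G_t=\langle\phi'(x_t^0)\rangle\begin{pmatrix}0&1\\ \kappa&0\end{pmatrix}+o_{\mathbb P}(1).\tag{D4}$$

The last error is uniform in $t$, by Eq. (D2) and the Lipschitz continuity of $x^0$. Since $\|x^0\|\le C$, we have $\langle\phi'(x^0)\rangle\ge c$.

### 2. Stability for negative chain correlation

We work up to the first time that $|z|=N^{-1/3}$, or up to $T$ if that comes earlier. Let $\Xi(t)$ denote nonnegative processes with $\int_0^T\Xi=O_{\mathbb P}(1)$. We first show that

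$$|\langle\theta\phi'(x_t)\rangle|\le N^{-1/2}\,\Xi(t).\tag{D5}$$

Take $D$ and $\mathcal R$ as in Appendix B, along $x^0$, and put $\Gamma(t,s)=\mathcal R(t,s)WD_s$. The linear response to $z$ is

$$\xi_t=z_t\cdot w+\int_0^t\Gamma(t,s)(z_s\cdot w)\,ds.$$

The difference $x-x^0-\xi$ vanishes initially and satisfies

$$(\partial_t+1)(x-x^0-\xi)=W\big[\phi(x)-\phi(x^0+\xi)\big]+W\big[\phi(x^0+\xi)-\phi(x^0)-D\xi\big].$$

Therefore $\|x_t-x^0_t-\xi_t\|\le C\int_0^t\|\xi_s^2\|\,ds$.

The sign symmetry sends $\Gamma$ to $\Sigma\Gamma\Sigma$, and $\|\Gamma\|_{\rm op}\le C$. Khintchine's inequality for $\Gamma1$ and Gaussian moments for $\Gamma u$ give $\mathbb E\langle|\Gamma w|^4\rangle\le C$. Consequently,

$$\|\xi_t^2\|+\|x_t-x_t^0-\xi_t\|\le N^{-2/3}\,\Xi(t).$$

The same symmetry turns $\langle\theta\phi''(x^0_t)\Gamma w\rangle$ into

$$N^{-1}\sum_j\Sigma_{jj}\,w_j\big(\Gamma^{\mathsf T}(\theta\phi''(x^0_t))\big)_j.$$

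Its mean square is at most $CN^{-1}\mathbb E\big[\|\theta\|^2\max_j|w_j|^2\big]\le CN^{-1}\log N$. The same bound holds for $\langle\theta\phi''(x^0_t)w\rangle$. Hence

$$|\langle\theta\phi''(x_t^0)\xi_t\rangle|\le N^{-5/6}\sqrt{\log N}\;\Xi(t).$$

Equation (D5) now follows from Eq. (D2) and the expansion

$$\phi'(x)=\phi'(x^0)+\phi''(x^0)\xi+O\big(\xi^2+|x-x^0-\xi|\big).$$

Suppose that $\kappa<0$, and set $\nu=(|\kappa|m_1^2+m_2^2)^{1/2}$. By Eq. (D1), with all averages evaluated at $x$,

$$\begin{aligned}\tfrac12\partial_t\nu^2={}&\omega\Big[|\kappa|m_1^2\langle u\phi'\rangle+m_1m_2\langle(u\hat u-\kappa)\phi'\rangle+m_2^2\langle\hat u\phi'\rangle\Big]\\&+|\kappa|m_1\langle\phi'F_0\rangle+m_2\langle\hat u\phi'F_0\rangle+O(\nu^2).\end{aligned}$$

The negative sign of $\kappa$ is what centers the weight in the middle term. Since $\omega\le g\sqrt N$, Eq. (D5) bounds the first line by $\Xi\nu^2$.

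The averages on the second line differ from their values at $x^0$ by at most $C(1+\|\hat uF_0(x^0)\|)\|x-x^0\|$. By independence, $\mathbb E\|\hat uF_0(x^0)\|^2\le C$. Using Eq. (D2), we obtain almost everywhere

$$\dot\nu\le\Xi\,\big(\nu+\varrho+|z|+N^{-1/2}\big).$$

Inverting $\mathsf G_t$ in Eq. (D4) gives $|z|\le C(\nu+\varrho+\sup|\mathbf m^0|)$. Grönwall's inequality for $\nu+\varrho$, together with Eq. (D3), yields

$$\sup_t\,(\nu+\varrho+|z|)=O_{\mathbb P}(N^{-1/2}).$$

With probability tending to one, the level $N^{-1/3}$ is therefore not reached before $T$. This proves Theorem 2. ∎

## Appendix E: Proof of Theorem 3

### 1. The saturated regime

Define $\mathcal V(z)=\mathbb E[(1,\kappa U)\operatorname{sgn}(pU+q)]$. Uniformly over $\|y\|\le C$ and $|z|\ge L$,

$$\|\phi(x)-\operatorname{sgn}(z\cdot w)\|+|\mathbf m-\mathcal V(z)|\le\delta_L+o_{\mathbb P}(1),\qquad \delta_L\to0\ \text{ as }L\to\infty.\tag{E1}$$

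Indeed, the fraction of sites with $|y_i|>\sqrt L$ is at most $C/L$. By the Glivenko–Cantelli theorem, the fraction with $|z\cdot w_i|\le2\sqrt L$ is at most $CL^{-1/2}+o_{\mathbb P}(1)$. This bounds the first term. The same theorem for half-lines, with weights $1$ and $\hat u$, then bounds the second.

For $p>0$, $q\ge0$, and $r=q/p$,

$$\mathcal V=\big(\operatorname{erf}(r/\sqrt2),\ \kappa\sqrt{2/\pi}\,e^{-r^2/2}\big).$$

On the closed quadrant minus the origin, $\mathcal V_1+\mathcal V_2\ge c$. Also $\mathcal V_1=1$ at $p=0$, and $\mathcal V_2>0$ at $q=0$. By Eqs. (D1) and (E1), for large $L$ and $\omega$ the set

$$Q_L=\{p,q\ge0,\ p+q\ge L\}$$

is forward invariant, and $\partial_t(p+q)\ge-(p+q)+c\omega$ in it.

Suppose that $\omega\to\infty$ and that $z$ enters $Q_L$ at a time $o(1)$. For each fixed $t'>0$, we then have $|z|\asymp\omega\min(t,1)$ on $t\ge t'$, with constants independent of $t'$. On this interval the angle $\vartheta=\arctan(q/p)$ obeys

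$$\dot\vartheta=\frac{\omega}{|z|}\big(\mathcal V_2\cos\vartheta-\mathcal V_1\sin\vartheta+o_{\mathbb P}(1)\big),$$

uniformly in time. The leading term in parentheses is continuous on $[0,\pi/2]$. It is positive for $\tan\vartheta<r_\kappa$ and negative for $\tan\vartheta>r_\kappa$.

The integral $\int_{t'}^{t_0}\omega|z|^{-1}dt\ge c\log(t_0/t')$ can be made arbitrarily large by decreasing $t'$. Hence $\vartheta$ enters any given neighborhood of $\arctan r_\kappa$ before $t_0$ and remains there. By Eq. (E1), the network freezes with sign $+1$. Since $\phi$ is odd, entry into $-Q_L$ gives sign $-1$.

### 2. Nonzero initial mean

Use the fast time $s=\omega t$. While $t=o(1)$, we have $\|y-x(0)\|=o(1)$. On windows of bounded length in $s$, with bounded initial $z$, the law of large numbers and Grönwall's inequality show that $z$ follows

$$\frac{dp}{ds}=\mathbb E\phi(X_0+pU+q),\qquad \frac{dq}{ds}=\kappa p\,\mathbb E\phi'(X_0+pU+q)\tag{E2}$$

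up to $o_{\mathbb P}(1)$. The first expectation is positive exactly when $\mu_0+q>0$.

For $\mu_0>0$, both coordinates of the solution from the origin increase. They cannot converge to a finite point, because $dp/ds$ would be positive there. The solution thus reaches the interior of $Q_L$ in bounded fast time. The case $\mu_0<0$ is symmetric. These arguments also apply in the operator setting, with no sampling errors. This proves (a).

### 3. Zero initial mean

We showed in Appendix D.1 that $m\equiv0$. By Eq. (D1), $d=\varrho+|z|$ satisfies $\dot d\le C(1+\omega)(d+|\mathbf m^0|)$. If $\omega=o(\log N)$, Eq. (D3) gives $d=O_{\mathbb P}(N^{-1/2+\delta})$. Lemma 2 then proves the first claim of (b).

Now let $\omega/\log N\to\infty$. The matrix

$$\mathsf G=\mathbb E\phi'(X_0)\begin{pmatrix}0&1\\ \kappa&0\end{pmatrix}$$

has eigenvalues $\pm\lambda$ and unstable direction $(1,\sqrt\kappa)$. Let $\hat z=z+\mathsf G^{-1}\mathbf m^0(0)$, with eigencoordinates $z_\pm$. Let $z^*(s)$ be the running maximum of $\max(|z_+|,|z_-|)$.

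The value $z_+(0)$ is proportional to $\langle(\sqrt\kappa+\hat u)\phi(x(0))\rangle$. By the central limit theorem, both $\sqrt N z^*(0)$ and $(\sqrt N|z_+(0)|)^{-1}$ are bounded in probability. We restrict to the event that they are bounded by a constant, whose probability can be made arbitrarily close to one.

For $s\le2\lambda^{-1}\log N$ we have $t=o(1)$. While $z^*\le1$, Eqs. (D1), (D3), and (D4) give

$$\Big|\frac{d\hat z}{ds}-\mathsf G\hat z\Big|\le\big(o_{\mathbb P}(1)+Cz^*\big)z^*.\tag{E3}$$

Choose $\delta'\in(0,1)$ so that the nonzero points of the cone $|z_-|\le\delta'|z_+|$ lie in the open first and third quadrants. By Eq. (E3), after a bounded fast time $\hat z$ lies in this cone and $z^*\le2|z_+|$.

Choose $\delta''>0$ so small that the right side of Eq. (E3) is at most $\lambda\delta'|z_+|/2$ whenever $z^*\le2|z_+|\le2\delta''$. Then $|z_+|$ grows at exponential rate at least $\lambda/2$, and $|z_-|$ decreases on the boundary of the cone. Both conditions therefore persist until $|z_+|=\delta''$, which occurs before $s=2\lambda^{-1}\log N$.

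At that time, $z$ or $-z$ lies in a fixed compact subset of the open first quadrant. From this set, Eq. (E2) reaches the interior of $Q_L$ in bounded fast time, as in the preceding subsection. The network therefore freezes. The symmetry $x(0)\mapsto-x(0)$ makes the two signs asymptotically equally likely. ∎

## References

[1] S. Song, P. J. Sjöström, M. Reigl, S. Nelson, and D. B. Chklovskii, PLoS Biol. **3**, e68 (2005).

[2] L. Zhao, B. Beverlin, T. Netoff, and D. Q. Nykamp, Front. Comput. Neurosci. **5**, 28 (2011).

[3] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[4] D. Martí, N. Brunel, and S. Ostojic, Phys. Rev. E **97**, 062314 (2018).

[5] J. Yang and H. Choi, *Nonlinear dynamics of random neural networks with second-order synaptic motifs*, arXiv:2609.14251.

[6] F. Mastrogiuseppe and S. Ostojic, Neuron **99**, 609 (2018).

[7] N. Sherf, K. E. Bassler, K. Josić, and X. Pitkow, *A unified dynamical mean-field theory for local structures in random neural networks*, arXiv:2612.02211.

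[8] I. D. Landau and H. Sompolinsky, PLoS Comput. Biol. **14**, e1006309 (2018).

[9] Y. Wan and R. Rosenbaum, *High-dimensional dynamics in low-dimensional networks*, arXiv:2504.13727.

[10] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[11] O. Faugeras and E. Tanré, *Universality of the mean-field equations of networks of Hopfield-like neurons*, arXiv:2408.14290.

[12] J. Touboul, *Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang*, arXiv:2610.38893.

[13] M. Arnese and K. Hu, *Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics*, arXiv:2604.05234.

[14] O. Faugeras, J. MacLaurin, and E. Tanré, *The meanfield limit of a network of Hopfield neurons with correlated synaptic weights*, arXiv:1901.10248.

[15] M.-Y. Gueddari, W. Hachem, and J. Najim, *Elliptic approximate message passing and an application to theoretical ecology*, arXiv:2402.08271.

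[16] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. (Springer, 2006).

[17] G. Yang and E. Littwin, *Tensor Programs IVb*, arXiv:2308.01814.

[18] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002).

[19] M. Celentano, C. Cheng, and A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.

[20] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[21] S. Chatterjee, Ann. Probab. **47**, 2140 (2019).
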